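\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate, hyperref}
\usepackage[margin=2.7cm]{geometry}

\def\f{\mathbf f}\def\g{\mathbf g}\def\e{\mathbf e}\def\x{\mathbf x}
\def\u{\mathbf u}\def\v{\mathbf v}\def\r{\mathbf r}
\def\A{\mathbf A}\def\B{\mathbf B}\def\F{\mathbf F}\def\G{\mathbf G}
\def\Hb{\mathbf H}\def\I{\mathbf I}\def\M{\mathbf M}\def\N{\mathbf N}\def\Pb{\mathbf P}
\def\Fc{\mathcal F}\def\Ss{\mathcal S}\def\Pc{\mathcal P}\def\Uc{\mathcal U}\def\Bc{\mathcal B}
\def\Rbb{\mathbb R}\def\E{\mathrm E}
\def\tr{\operatorname{tr}}\def\Var{\mathrm{Var}}\def\Cov{\mathrm{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On the universal limit laws of random saturated subsets\\ in polynomial regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

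\begin{abstract}
Let $\Pc$ be any $m$-dimensional space of polynomials of a fixed maximal degree $d$ in $k$ independent factors, where $m \geq k^{d-1+\varepsilon}$. Let $\F$ be the $m \times m$ matrix obtained by evaluating an orthonormal basis of $\Pc$ at $m$ random points. Even the non-singularity of such matrices was established only recently, for the full model of degree $d$ on the Boolean cube. We prove that the smallest singular values of $\F$ have the same joint limit law as those of a Gaussian matrix. For two-level factorial models we also prove that $\ln\det(\F'\F)$ satisfies the same central limit theorem as in the Gaussian case. This extends the universality theorems of Tao and Vu and of Nguyen and Vu from independent entries to polynomial and tensor features. The exponent $d-1$ cannot be lowered. The results give the limit laws of the $D$-, $A$- and $E$-efficiencies of a random saturated design. We also find the limit law of the determinant for the randomized Galil--Kiefer method, and we show that no heuristic restricted to a random pre-selected set of polynomial size can exceed the asymptotic $D$-efficiency $1/e$ in two-level models.
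\end{abstract}

\section{Introduction}

Consider an experiment with $k$ factors. Let $\x=(x_1,\ldots,x_k)'$ have iid components, whose fixed distribution has mean $0$, variance $1$ and finite moments of all orders. Let $\Pc$ be an $m$-dimensional subspace of $L^2$ consisting of polynomials in $\x$ of degree at most $d$. An orthonormal basis of $\Pc$ forms a random regressor $\f=\f(\x) \in \Rbb^m$. Its distribution $\xi$ is an approximate design with the information matrix $\E_\xi\, \f\f'=\I_m$. Throughout the paper, $d \geq 1$ and $\varepsilon>0$ are fixed, $k \to \infty$, and $\Pc=\Pc_k$ is arbitrary subject to
\begin{equation}\label{eq:size}
 m \geq k^{d-1+\varepsilon}.
\end{equation}
This includes the full polynomial model of degree $d$, for which $m \sim k^d/d!$.
\bigskip

A saturated subset $\Ss$ consists of $m$ regressors. We arrange them as the rows of a square matrix $\F$, and write $\M=\F'\F$ for the information matrix and $\phi(\Ss)=\det^{1/m}(\M)$ for the $D$-criterion. Thus $\phi(\Ss)/m$ is the $D$-efficiency of $\Ss$ relative to $\xi$. The criteria of $A$- and $E$-optimality are based on $\tr \M^{-1}$ and $\lambda_{\min}(\M)$.

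\begin{example}\label{exFact}
In a \emph{two-level factorial model}, $\x$ is uniform on $\{-1,1\}^k$ and the components of $\f$ are any $m$ distinct products $\prod_{i \in S}x_i$ with $|S| \leq d$. The map $\x \mapsto \f(\x)$ is a group homomorphism, so $\xi$ is uniform on its image $\Fc$. Every saturated subset has $\tr\M=m^2$, and hence $\xi$ is $D$-, $A$- and $E$-optimal. A special case is the tensor model $\f=\x^{(1)} \otimes \cdots \otimes \x^{(d)}$ with $d$ groups of $q=k/d$ factors. If a Hadamard matrix of order $q$ exists, its $d$th Kronecker power is a saturated subset of this model with all three efficiencies equal to $1$.
\end{example}

Random saturated subsets are a standard way to initiate design algorithms. Harman and Rosa \cite{HR} pointed out that in factorial models they can be singular, and that they tend to be inefficient. They proposed a randomized version of the Galil--Kiefer method \cite{GK}, as well as greedy selection from a random pre-selected set. It is natural to ask how efficient the outputs of these procedures actually are. For independent sampling, the Cauchy--Binet formula gives $\E\det\M=m!$, which is the basis of the rounding algorithm in \cite{Nikolov}. However, an expected value does not even show that $\M$ is usually non-singular.
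\bigskip

If the entries of $\F$ are independent, which corresponds to $d=1$, the answers are known from random matrix theory. For sign matrices, the probability of singularity was determined in \cite{Tikhomirov} and \cite{HSW}. Tao and Vu \cite{TaoVu} proved that the smallest singular values have the same limit law as in the Gaussian case, where the law of the smallest one was computed by Edelman \cite{Edelman}. The asymptotic normality of $\ln\det\M$ goes back to Girko \cite{Girko}, and was proved by Nguyen and Vu \cite{NguyenVu}; see also \cite{BPZ}.
\bigskip

Much less is known for models with interactions, where the $m$ entries of a row are functions of only $k \ll m$ variables. Linear independence and conditioning of $(1-o(1))m$ random regressors were studied in \cite{ASW}, \cite{BV} and \cite{Vershynin}, and the Marchenko--Pastur law for the bulk of the spectrum in \cite{BVZ}. These results do not control the smallest eigenvalues in the saturated case. Answering a question from \cite{BV}, Luh \cite{Luh} recently proved that the square matrix $\F$ of the full two-level model of degree $d$ is non-singular with probability tending to one. To our knowledge, neither the order of $\lambda_{\min}(\M)$ nor a limit law for $\det\M$ has been established for any $d \geq 2$.
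\bigskip

In this paper we show that both Gaussian laws persist. For independent sampling in every model satisfying \eqref{eq:size},
\begin{equation*}
 \phi(\Ss)/m \to 1/e \ \text{ in probability}, \qquad P[m\lambda_{\min}(\M) \leq t] \to 1-e^{-t/2-\sqrt{t}} \quad (t \geq 0),
\end{equation*}
and the joint limit law of $\tr\M^{-1}$ and the smallest eigenvalues is that of a Wishart matrix (Theorems \ref{tLLN} and \ref{tEdge}). In every two-level factorial model satisfying \eqref{eq:size},
\begin{equation*}
 \frac{\ln\det\M-\ln (m-1)!}{\sqrt{2\ln m}} \to \mathcal N(0,1) \ \text{ in distribution},
\end{equation*}
and the randomized Galil--Kiefer method with exponent $\alpha$ only shifts the centering by $2\alpha\ln m$ (Theorem \ref{tCLT}). Pre-selection is treated in Theorem \ref{tPool}.
\bigskip

We borrow the decomposition of the determinant into perpendiculars from \cite{Girko} and \cite{NguyenVu}, and the sampling of the columns of $\F^{-1}$ from \cite{TaoVu}. Two further arguments replace the independence of entries. First, the polynomials with a non-Gaussian distribution can be detected by $e^{o(m)}$ linear tests, and the selection process shrinks all these tests simultaneously (Lemma \ref{lReg}). Second, the variance of the squared perpendicular obeys a contracting recursion, which turns this crude information into a sharp asymptotic formula (Lemma \ref{lVar}).

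\section{Randomized heuristics for saturated subsets}

For a subspace $W \subseteq \Rbb^m$, let $\Pb_W$ be the orthogonal projector on $W$ and let $Q_W(\f)=\|\Pb_W\f\|^2$. Fix $\alpha \geq 0$. We number the steps of the following procedure backwards, so that $\dim W_s=s$.
\medskip

\noindent\textbf{Randomized greedy scheme with exponent $\alpha$}\\
1. Set $s \leftarrow m$ and $W_m \leftarrow \Rbb^m$\\
2. Draw $\f_s$ with a $\xi$-density proportional to $Q_{W_s}^\alpha$\\
3. Set $q_s \leftarrow Q_{W_s}(\f_s)$, $\v_s \leftarrow \Pb_{W_s}\f_s/\sqrt{q_s}$ and $W_{s-1} \leftarrow W_s \cap \v_s^\perp$\\
4. If $s>1$, set $s \leftarrow s-1$ and go to 2\\
5. Output $\f_1,\ldots,\f_m$
\medskip

If $q_s=0$, then $\v_s$ is a unit vector of $W_s$ chosen by a fixed rule. In all cases $\det\M=\prod_{s=1}^m q_s$. The choice $\alpha=0$ means independent sampling from $\xi$.\footnote{A repeated regressor makes $\M$ singular, which has probability $o(1)$ by Theorem \ref{tLLN}. In Example \ref{exFact}, our limit laws therefore also hold for a uniformly random $m$-element subset of $\Fc$.} For $\alpha>0$ and a uniform $\xi$ we obtain the randomized Galil--Kiefer method of \cite{HR}, and $\alpha=1$ is volume sampling.
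\bigskip

The letters $C,c$ denote positive constants that may change between occurrences. They depend only on $d$, $\varepsilon$, $\alpha$ and the distribution of $x_1$, while $C_p$ may also depend on $p$. We always assume that $k$ is large enough. The symbols $\E_\xi$, $\Var_\xi$, $\Cov_\xi$ and the $L^p$ norm $\|\cdot\|_p$ refer to a new regressor $\f \sim \xi$, with everything else fixed. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices and tensors), and $O_P(1)$ means bounded in probability. Finally, put
\begin{equation*}
 h=k^{d-1}+\ln k.
\end{equation*}
Since $m \leq (k+1)^d$, condition \eqref{eq:size} implies $h \leq m^{1-c}$.

\subsection{Projections of a random regressor}

We start with two technical lemmas. The first is a standard form of hypercontractivity. The second is a version of the contraction criterion for the normality of multilinear forms (cf.\ \cite{deJong}, \cite{NP}); what matters to us is the small number of tests that it needs.

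Both proofs use the following inequality. Suppose that in a product of tensors $T_1,\ldots,T_p$ every index occurs in at least two tensors, and at most once in each. Then
\begin{equation}\label{eq:net}
 \sum_{\text{all indices}}\ \prod_{j=1}^p |T_j| \leq \prod_{j=1}^p \|T_j\|.
\end{equation}
This follows by summing over one index at a time, because $\sum_i\prod_{j=1}^b|t_j(i)| \leq \prod_{j=1}^b\|t_j\|$ for $b \geq 2$ vectors $t_j$.

\begin{lemma}\label{lHyp}
Every polynomial $g(\x)$ of degree at most $2d$ satisfies $\|g\|_p \leq C_p\|g\|_2$ for all $p \geq 2$.
\end{lemma}

\begin{proof}
We may take $p$ even. Let $\psi_0=1,\psi_1,\ldots$ be the orthonormal polynomials of $x_1$. Then $g$ is an orthogonal sum of a constant and of a bounded number of terms of the form
\begin{equation*}
 g_T=\sum_{i_1,\ldots,i_b} T(i_1,\ldots,i_b)\,\psi_{j_1}(x_{i_1})\cdots\psi_{j_b}(x_{i_b}), \qquad j_1,\ldots,j_b \geq 1,
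\end{equation*}
where $T$ vanishes unless $i_1<\cdots<i_b$, so that $\|g_T\|_2=\|T\|$. By independence and the moment--cumulant formula,
\begin{equation}\label{eq:diag}
 \E\, g_T^p=\sum_\pi c_\pi N_\pi(T).
\end{equation}
Here $\pi$ runs over the partitions of the $pb$ index positions in $p$ copies of $T$. The coefficient $c_\pi$ is a product of joint cumulants of the variables $\psi_j(x_1)$, one for each block. The term $N_\pi(T)$ is the sum of the products of the $p$ copies over all assignments of indices that are constant on the blocks. A singleton block gives $c_\pi=0$, and a block with two positions from one copy gives $N_\pi(T)=0$. Otherwise $|N_\pi(T)| \leq \|T\|^p$ by \eqref{eq:net}.
\end{proof}

\begin{lemma}\label{lTests}
There is a set $\Uc$ of at most $e^{Ch}$ vectors in the unit ball of $\Rbb^m$ such that, for every unit vector $\v$ and every positive integer $p$,
\begin{equation*}
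 |\E_\xi(\v'\f)^p-\E\gamma^p| \leq C_p\max_{\u \in \Uc}|\u'\v|, \qquad \text{where } \gamma \sim \mathcal N(0,1).
\end{equation*}
\end{lemma}

\begin{proof}
In the space of all polynomials of degree at most $d$, let $\mathcal L$ be the orthogonal complement of the multilinear monomials of degree exactly $d$. There are $O(k^{d-1})$ other monomials, so $\dim\mathcal L \leq Ch$. Write $\v'\f=g_0+g_1$, where $g_0 \in \mathcal L$ and
\begin{equation*}
 g_1=\sum_{i_1,\ldots,i_d}T(i_1,\ldots,i_d)\,x_{i_1}\cdots x_{i_d},
\end{equation*}
with $T$ symmetric and zero whenever two indices coincide. Then $d!\,\|T\|^2=\|g_1\|_2^2=1-\|g_0\|_2^2$.

For $d \geq 2$, let $\beta$ be the maximum of $\|g_0\|_2$ and of the operator norms of $T$ viewed as a $k^a \times k^{d-a}$ matrix, $0<a<d$. For $d=1$, let $\beta$ be the maximum of $\|g_0\|_2$ and of all $|T(i)|$. In both cases $\|T(i,\cdot)\| \leq \beta$ for each $i$. Taking $1/4$-nets of the unit spheres of $\mathcal L$ and of the spaces $\Rbb^{k^a}$, $0<a<d$, we see that $\beta$ is at most twice the largest absolute value of $e^{Ch}$ linear functionals of $\v$, each of norm at most $1$. These functionals form $\Uc$.

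By Lemma \ref{lHyp} and H\"older's inequality, $|\E(g_0+g_1)^p-\E g_1^p| \leq C_p\beta$. Expand $\E g_1^p$ as in \eqref{eq:diag}. The contributing partitions are of three types.

If $\pi$ has a block of size $b \geq 3$, fix its index and apply \eqref{eq:net} to the other indices. This gives $|N_\pi(T)| \leq \sum_i\|T(i,\cdot)\|^b \leq \beta$.

If all blocks are pairs and two copies of $T$ share exactly $a$ indices, $0<a<d$, sum over these indices first. The result is a matrix product of norm at most $\beta\|T\|$, and \eqref{eq:net} again gives $|N_\pi(T)| \leq \beta$.

In the remaining partitions, the copies are matched in pairs that share all $d$ indices, and $c_\pi=1$. Together they contribute $(d!\,\|T\|^2)^{p/2}\,\E\gamma^p$, which is within $C_p\beta$ of $\E\gamma^p$.
\end{proof}

For a subspace $W$ of dimension $s \geq 1$ we have $\E_\xi Q_W=s$. Define
\begin{equation*}
 [W]=\max_{\u \in \Uc}\|\Pb_W\u\|, \qquad y=\frac{Q_W}{s}-1, \qquad \sigma=\|y\|_2, \qquad \rho=\frac{(1+y)^\alpha}{\E_\xi(1+y)^\alpha},
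\end{equation*}
with $\rho=1$ for $\alpha=0$. If $W=W_s$, then $\rho$ is the density used in step 2. Let $\kappa$ be the symmetric four-linear form with $\kappa(\v,\v,\v,\v)=\E_\xi(\v'\f)^4-3\|\v\|^4$. Lemma \ref{lTests} and polarization show that
\begin{equation}\label{eq:kappa}
 |\kappa(\u_1,\u_2,\u_3,\u_4)| \leq C[W] \quad \text{for all unit vectors } \u_1,\ldots,\u_4 \in W.
\end{equation}

\begin{lemma}\label{lProj}
Every subspace $W$ of dimension $s \geq 1$ has the following properties.
\begin{enumerate}[(a)]
\item $\Var_\xi(\f'\A\f) \leq (2+Cs[W])\|\A\|^2$ for every symmetric $\A$ with columns in $W$.
\item $\sigma^2 \leq C\min(1,\sqrt{h/s})$.
\item $\|y\|_p \leq C_p\sigma$ and $\|\rho-1-\alpha y\|_2 \leq C\sigma^2$. Moreover, $\|\rho\|_2 \leq C$, and $\rho \geq c$ whenever $|y| \leq 1/2$.
\item For every $p$, the event $|y|>1/2$ has probability at most $C_p\sigma^p$ under both $d\xi$ and $\rho\,d\xi$.
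\end{enumerate}
\end{lemma}

\begin{proof}
For an orthonormal basis $\e_1,\ldots,\e_s$ of $W$,
\begin{equation}\label{eq:cov}
 \Cov_\xi\big((\e_i'\f)^2,(\e_j'\f)^2\big)=2\delta_{ij}+\kappa(\e_i,\e_i,\e_j,\e_j).
\end{equation}
Take an eigenbasis of $\A$, with eigenvalues $\mu_i$. By \eqref{eq:kappa}, the variance in (a) is at most $2\sum_i\mu_i^2+C[W](\sum_i|\mu_i|)^2$, which proves (a). Since $[W] \leq 1$, the choice $\A=\Pb_W$ gives $\sigma \leq C$.

Next, take the basis uniformly at random. The standard bound for a maximum of sub-Gaussian variables gives $\E\max_{\u \in \Uc}|\u'\e_i| \leq C\sqrt{h/s}$. Applying \eqref{eq:kappa} to the span of $\e_i$ and $\e_j$, we obtain $\E|\kappa(\e_i,\e_i,\e_j,\e_j)| \leq C\sqrt{h/s}$. Summing \eqref{eq:cov} over $i,j$ yields $\sigma^2 \leq 2/s+C\sqrt{h/s}$, and (b) follows.

The bound on $\|y\|_p$ is Lemma \ref{lHyp}. For $y \geq -1$ we have $|(1+y)^\alpha-1-\alpha y| \leq C(y^2+|y|^{\alpha+2})$, and the right-hand side has $L^2$ norm at most $C\sigma^2$. Hence $\E_\xi(1+y)^\alpha=1+O(\sigma^2)$. This expectation is also at least $c$, by the Paley--Zygmund inequality for $1+y$. This proves (c). Part (d) follows from (c) by the Markov and Cauchy--Schwarz inequalities.
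\end{proof}

\subsection{Regularity of the residual subspaces}

The subspace $W_s$ consists of polynomials that vanish at the $m-s$ points selected so far. We show that, for $s=o(m)$, all of them are nearly Gaussian.

\begin{lemma}\label{lReg}
There are constants $C_0$ and $c_0 \in (0,1/4)$ such that, with probability at least $1-e^{-c\sqrt m}$, all $s=1,\ldots,m$ satisfy
\begin{equation}\label{eq:reg}
 [W_s] \leq C_0\big((s/m)^{c_0}+m^{-c_0}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $s_*=\lceil\sqrt{hm}\,\rceil$, so that $h=o(s_*)$ and $\sqrt m \leq s_* \leq m^{1-c}$. Fix $\u \in \Uc$ and let $z_s=\|\Pb_{W_s}\u\|^2 \leq 1$. If $z_s>0$ and $\e=\Pb_{W_s}\u/\sqrt{z_s}$, then
\begin{equation*}
 z_{s-1}=z_s\big(1-(\e'\v_s)^2\big).
\end{equation*}
Let $s \geq s_*$ and condition on the previous steps. By Lemma \ref{lHyp} and the Paley--Zygmund inequality, the event $(\e'\f)^2 \geq 1/2$ has $\xi$-probability at least $c$. By Lemma \ref{lProj}(b), the event $|y|>1/2$ has $\xi$-probability $o(1)$, uniformly in $W_s$. Lemma \ref{lProj}(c) now shows that, with conditional probability at least some constant $c_*>0$, we have both $(\e'\f_s)^2 \geq 1/2$ and $s/2 \leq q_s \leq 3s/2$. In that case
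\begin{equation}\label{eq:succ}
 z_{s-1} \leq z_s\big(1-1/(3s)\big).
\end{equation}
If $z_s=0$, then \eqref{eq:succ} holds trivially.

Let $t=2^ls_*$, $l \geq 0$, with $2t \leq m$. The number of steps $s \in (t,2t]$ satisfying \eqref{eq:succ} stochastically dominates a binomial variable with parameters $t$ and $c_*$. Except with probability $e^{-c_*t/8}$, it is at least $c_*t/2$, and then $z_t \leq e^{-c_*/12}z_{2t}$. The union bound over $l$ and $\u$ gives a total exceptional probability at most $Ce^{Ch-c_*s_*/8} \leq e^{-c\sqrt m}$. Outside this event, the monotonicity of $z_s$ gives $z_s \leq C(\max(s,s_*)/m)^c$ for all $s$ and all $\u$.
\end{proof}

We call an $s$-dimensional subspace \emph{regular} if it satisfies \eqref{eq:reg}, and we set
\begin{equation*}
 \theta_s=1/s+(s/m)^{c_0}+m^{-c_0}.
\end{equation*}
Note that $\theta_s \leq 3$ and $\sum_{s=1}^m\theta_s/s \leq C$. Regular subspaces have three properties that we will need.
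\begin{enumerate}[(R1)]
\item $\Var_\xi(\f'\A\f) \leq Cs\theta_s\|\A\|^2$ for $\A$ as in Lemma \ref{lProj}(a). In particular, $\sigma^2 \leq C\theta_s$.
\item $\sigma^2 \leq C(1/s+m^{-c_1})$ for a constant $c_1 \in (0,1/2)$. To see this, use (R1) for $s \leq s_*$ and Lemma \ref{lProj}(b) for $s>s_*$.
\item For a fixed $s$, the coordinates of $\Pb_W\f$, $\f \sim \xi$, in an orthonormal basis of $W$ converge in distribution to $\mathcal N_s(\mathbf 0,\I_s)$, uniformly over regular $W$ and over the bases. Indeed, $[W] \to 0$, so Lemma \ref{lTests} gives the convergence of all moments of all linear combinations.
\end{enumerate}

Let $I_s$ be the indicator that $W_m,\ldots,W_s$ are all regular, and let $\sigma_s$ be the value of $\sigma$ for $W_s$. Both are determined before $\f_s$ is drawn. By Lemma \ref{lReg}, $P[I_1=1] \to 1$.

\subsection{The $D$-criterion}

Let $y_s=q_s/s-1$. Define $\ell(y)=\ln(1+y)$ for $|y| \leq 1/2$, and $\ell(y)=0$ otherwise.

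\begin{theorem}\label{tLLN}
For every fixed $\alpha \geq 0$, the matrix $\M$ is non-singular with probability tending to one, and $\phi(\Ss)/m \to 1/e$ in probability.
\end{theorem}

\begin{proof}
We have $\det\M=m!\prod_s(1+y_s)$. By (R2) and Lemmas \ref{lProj}(d) and \ref{lReg}, for every $p$,
\begin{equation}\label{eq:tail}
 P[|y_s|>1/2] \leq C_p(1/s+m^{-c_1})^p.
\end{equation}
Take $p>1/c_1$. For a fixed $s_0$, the probability that $|y_s|>1/2$ for some $s>s_0$ is then at most $C/s_0+o(1)$. For each fixed $s$, property (R3) says that $Q_W$ is asymptotically $\chi^2_s$ under $\xi$, uniformly over regular $W$. Since $\|\rho\|_2 \leq C$, it follows that $\ln q_s=O_P(1)$; in particular, $P[q_s=0] \to 0$. As $s_0$ is arbitrary, $P[\det\M=0] \to 0$ and
\begin{equation}\label{eq:trunc}
 \ln\det\M=\ln m!+\sum_{s=1}^m I_s\,\ell(y_s)+O_P(1).
\end{equation}
Because $|\ell(y)| \leq 2|y|$, Lemma \ref{lProj}(c) and (R2) give $\sum_s\E[I_s|\ell(y_s)|] \leq C\sum_s(1/s+m^{-c_1})^{1/2}=o(m)$. Stirling's formula completes the proof.
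\end{proof}

The fluctuations in \eqref{eq:trunc} are governed by the variances $V_s=\Var_\xi(Q_{W_s})=s^2\sigma_s^2$. For Gaussian regressors, $V_s=2s$. Property (R1) gives only $V_s \leq Cs^2\theta_s$, which can be larger by a power of $m$. We close this gap under the condition
\begin{equation}\label{eq:shell}
 \Var_\xi\|\f\|^2=O(m).
\end{equation}
In the rest of this subsection, constants may depend on the one in \eqref{eq:shell}. The condition holds in every two-level factorial model, where $\|\f\|^2=m$.

\begin{lemma}\label{lVar}
If \eqref{eq:shell} holds, then $\E[I_s(V_s-2s)^2] \leq Cs^2\theta_s^2$ for $s=1,\ldots,m$.
\end{lemma}

\begin{proof}
Let $s \geq 2$ and condition on a history with $I_s=1$. Write $\Pb,Q,V,\theta$ for the quantities belonging to $W_s$, and define
\begin{equation*}
 \B=\E_\xi[(Q-s)\Pb\f\f'\Pb], \qquad \A=\B-(V/s)\Pb.
\end{equation*}
Since $\tr\B=V$, we have $\tr\A=0$ and $\|\A\| \leq \|\B\|$. For a unit vector $\v \in W_s$, we have $\v'\B\v=\Cov_\xi(Q,(\v'\f)^2)$, so $|\v'\B\v| \leq C\sqrt V$ by Lemma \ref{lHyp}. As $V/s$ is an average of such values, also $|\v'\A\v| \leq C\sqrt V$.

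Now we use (R1) twice. First,
\begin{equation*}
 \|\B\|^2=\Cov_\xi(Q,\f'\B\f) \leq \sqrt{V}\sqrt{Cs\theta}\,\|\B\|,
\end{equation*}
and hence $\|\A\|^2 \leq Cs\theta V$. Second, $\f'\A\f$ has mean zero and variance at most $Cs\theta\|\A\|^2$. By Lemma \ref{lHyp},
\begin{equation*}
 \|\f'\A\f\|_4 \leq Cs\theta\sqrt V.
\end{equation*}

Let $\v(\f)$ be the direction removed in step 3 if $\f_s=\f$, and let $\Delta(\f)=\v(\f)'\A\v(\f)$. Then $\f'\A\f=s(1+y)\Delta$, also when $Q=0$. If $|y| \leq 1/2$, this gives $|\Delta| \leq 2|\f'\A\f|/s$. The opposite event has $\xi$-probability at most $C\sigma_s^8 \leq C\theta^4$, and on it $|\Delta| \leq C\sqrt V$. Therefore $\|\Delta\|_4 \leq C\theta\sqrt V$. Moreover, $\E_\xi[(1+y)\Delta]=\tr\A/s=0$, and $\|\rho-1-y\|_2 \leq C\sigma_s=C\sqrt V/s$. It follows that
\begin{equation}\label{eq:Delta}
 |\E_\xi[\rho\Delta]|=|\E_\xi[(\rho-1-y)\Delta]| \leq C\theta V/s, \qquad \E_\xi[\rho\Delta^2] \leq C\theta^2V.
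\end{equation}

Since $Q_{W_{s-1}}=Q-(\v_s'\f)^2$, we have $V_{s-1}=V-2\v_s'\B\v_s+2+\kappa(\v_s,\v_s,\v_s,\v_s)$. In terms of $U_s=V_s-2s$, this reads
\begin{equation*}
 U_{s-1}=(1-2/s)U_s+\zeta, \qquad \zeta=\kappa(\v_s,\v_s,\v_s,\v_s)-2\Delta(\f_s).
\end{equation*}
By \eqref{eq:kappa} and \eqref{eq:Delta}, the conditional mean of $\zeta$ is at most $C\theta(1+|U_s|/s)$ in absolute value, and its conditional second moment is at most $C\theta^2(s+|U_s|)$. Using $1/s \leq \theta \leq 3$ and the inequality of arithmetic and geometric means, we bound the conditional mean of $U_{s-1}^2$ by
\begin{equation*}
 \Big(1-\frac{4-C\theta}{s}\Big)U_s^2+C\theta|U_s|+C\theta^2s \ \leq\ \Big(1-\frac{3-C\theta}{s}\Big)U_s^2+C\theta^2s.
\end{equation*}

Because $I_{s-1} \leq I_s$, the numbers $b_s=\E[I_sU_s^2]$ satisfy
\begin{equation*}
 b_{s-1} \leq e^{-(3-C\theta_s)/s}\,b_s+C\theta_s^2s,
\end{equation*}
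and $b_m \leq Cm^2$ by \eqref{eq:shell}. Since $\sum_s\theta_s/s \leq C$, iteration gives
\begin{equation*}
 b_s \leq C(s/m)^3m^2+C\sum_{t=s+1}^m(s/t)^3\theta_t^2\,t.
\end{equation*}
Finally, $s/m \leq \theta_s^2$, and $\theta_t^2 \leq (t/s)^{1/2}\theta_s^2$ for $t \geq s$. Thus both terms are at most $Cs^2\theta_s^2$.
\end{proof}

\begin{theorem}\label{tCLT}
Suppose that \eqref{eq:shell} holds, as it does in two-level factorial models. Then, for every fixed $\alpha \geq 0$,
\begin{equation*}
 \frac{\ln\det\M-\ln m!-(2\alpha-1)\ln m}{\sqrt{2\ln m}} \to \mathcal N(0,1) \quad \text{in distribution.}
\end{equation*}
\end{theorem}

\begin{proof}
Lemma \ref{lVar} gives $\E[I_s|\sigma_s^2-2/s|] \leq C\theta_s/s$ and $\E[I_s\sigma_s^4] \leq C/s^2$. The latter implies $\E[I_s\sigma_s^3] \leq Cs^{-3/2}$. Hence
\begin{equation}\label{eq:sums}
 \sum_sI_s\sigma_s^2=2\ln m+O_P(1), \qquad \sum_s\E[I_s\sigma_s^3] \leq C.
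\end{equation}
For all $y \geq -1$ we have $|\ell(y)| \leq 2|y|$, $|\ell(y)-y| \leq Cy^2$ and $|\ell(y)-y+y^2/2| \leq C|y|^3$. By Lemma \ref{lProj}(c), for every subspace,
\begin{equation*}
 \E_\xi[\rho\,\ell(y)]=(\alpha-\tfrac12)\sigma^2+O(\sigma^3), \quad \E_\xi[\rho\,\ell(y)^2]=\sigma^2+O(\sigma^3), \quad \E_\xi[\rho\,|\ell(y)|^3]=O(\sigma^3).
\end{equation*}

Let $\mu_s$ be the conditional mean of $I_s\ell(y_s)$ given the previous steps. By \eqref{eq:sums}, $\sum_s\mu_s=(2\alpha-1)\ln m+O_P(1)$. The variables $D_s=I_s\ell(y_s)-\mu_s$, $s=m,\ldots,1$, are martingale differences. Their conditional variances sum to $2\ln m+O_P(1)$, and $\sum_s\E|D_s|^3 \leq C$. After division by $\sqrt{2\ln m}$, the total conditional variance therefore tends to $1$ in probability and the Lyapunov condition holds. The martingale central limit theorem (\cite{HallHeyde}, Corollary 3.1) gives $\sum_sD_s/\sqrt{2\ln m} \to \mathcal N(0,1)$. It remains to use \eqref{eq:trunc}.
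\end{proof}

\subsection{The $A$- and $E$-criteria}

In this subsection, $\alpha \in \{0,1\}$. The rows $\f_1,\ldots,\f_m$ then have the joint density $(\det\M/m!)^\alpha$ with respect to independent sampling, so they are exchangeable. We work on the event that $\F$ is non-singular, whose probability tends to one. Let $\r_1,\ldots,\r_m$ be the columns of $\F^{-1}$ and let $a_i=\|\r_i\|$. Then $\M^{-1}=\sum_i\r_i\r_i'$. Following \cite{TaoVu}, we estimate this sum from a few of its terms.
\bigskip

For $J \subseteq \{1,\ldots,m\}$, let $W_J$ be the orthogonal complement of the rows outside $J$. The vectors $\r_j$, $j \in J$, form the basis of $W_J$ dual to the projections $\g_j=\Pb_{W_J}\f_j$, $j \in J$. For $J=\{1,\ldots,s\}$ we have $W_J=W_s$. Let $\G_s$ be the Gram matrix of $\g_1,\ldots,\g_s$ in this case. The Gram matrix of $\r_1,\ldots,\r_s$ is then $\G_s^{-1}$.

Let $\N_s$ be a standard $s \times s$ Wishart matrix with $s+2\alpha$ degrees of freedom. For a fixed $s$,
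\begin{equation}\label{eq:wish}
 \G_s \to \N_s \quad \text{in distribution.}
\end{equation}
For $\alpha=0$ this follows from Lemma \ref{lReg} and (R3), because $\f_1,\ldots,\f_s$ are iid and independent of $W_s$. For $\alpha=1$, their conditional law given $W_s$ is reweighted by $\det\G_s/s!$. This weight is bounded in $L^2$ by Lemma \ref{lHyp}, so the limit law is reweighted in the same way. Multiplying a Wishart density by the determinant adds two degrees of freedom, which proves \eqref{eq:wish}.

We must also exclude that $\sum_i\r_i\r_i'$ is dominated by rare large terms.

\begin{lemma}\label{lFourth}
The average $R=m^{-1}\sum_{i=1}^ma_i^4$ is bounded in probability.
\end{lemma}

\begin{proof}
By duality, $\g_i=\sum_{j \in J}(\g_i'\g_j)\r_j$ for $i \in J$. Isolating the term $j=i$ gives the following inequality from \cite{TaoVu}:
\begin{equation*}
 \|\g_i\|\,a_i \leq 1+\sum_{j \in J \setminus \{i\}}\|\g_j\|\,a_j.
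\end{equation*}
Call $J$ balanced if $|J|/2 \leq \|\g_j\|^2 \leq 3|J|/2$ for all $j \in J$. For a balanced $J$ we obtain $a_i \leq 2(1+\sum_{j \in J \setminus \{i\}}a_j)$. By exchangeability and \eqref{eq:tail}, if $|J| \leq m^{c_1}+1$, then for every $p$,
\begin{equation}\label{eq:bal}
 P[\F \text{ is non-singular and } J \text{ is not balanced}] \leq C_p|J|^{-p}.
\end{equation}

Fix an integer $s_0 \geq 3$ and put $s_{l+1}=s_l^2$. Let $s_L$ be the last of these numbers not exceeding $m^{c_1}$, so that $s_L>m^{c_1/2}$. For $l \leq L$ define
\begin{equation*}
 A_l=1+\sum_{j \leq s_l}a_j, \qquad \Bc_l=\{i>s_l: \{1,\ldots,s_l,i\} \text{ is not balanced}\}.
\end{equation*}
Then $a_i \leq 2A_l$ for all $i \notin \Bc_l$. Apply \eqref{eq:bal} with a large $p$, together with the union bound and Markov's inequality. With probability at least $1-C/s_0-o(1)$ we have $\Bc_L=\emptyset$ and, for all $l<L$,
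\begin{equation*}
 \Bc_l \cap \{1,\ldots,s_{l+1}\}=\emptyset, \qquad |\Bc_l| \leq m\,s_l^{-25}.
\end{equation*}
On this event $A_{l+1} \leq 3s_l^2A_l \leq s_l^3A_l$, and by induction $A_l \leq s_l^3A_0$. Classify each $i$ by the first $l$ with $i \notin \Bc_l$. This gives
\begin{equation*}
 R \leq 16A_0^4\Big(s_0^{12}+\sum_{l=1}^Ls_l^{12}s_{l-1}^{-25}\Big) \leq 16A_0^4(s_0^{12}+1).
\end{equation*}
For a fixed $s_0$ we have $A_0=O_P(1)$ by \eqref{eq:wish}. Since $s_0$ can be arbitrarily large, the lemma follows.
\end{proof}

Fix a positive integer $\nu$. For a positive definite $s \times s$ matrix $\N$, $s \geq \nu$, with eigenvalues $\lambda_1 \leq \cdots \leq \lambda_s$, define
\begin{equation*}
 \Lambda(\N)=s^{-1}\big(\tr\N^{-1},\lambda_1^{-1},\ldots,\lambda_\nu^{-1}\big).
\end{equation*}

\begin{theorem}\label{tEdge}
Let $\alpha \in \{0,1\}$. Then $\Lambda(\M)$ as $k \to \infty$, and $\Lambda(\N_s)$ as $s \to \infty$, converge in distribution to the same limit. In particular, for $\alpha=0$ and every $t \geq 0$,
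\begin{equation*}
 P[m\lambda_{\min}(\M) \leq t] \to 1-e^{-t/2-\sqrt t}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\Hb_s=s^{-1}\sum_{i \leq s}\r_i\r_i'$. Its trace and its $\nu$ largest eigenvalues form the vector $\Lambda(\G_s)$, and for $s=m$ this vector is $\Lambda(\M)$. Given the unordered set of rows, $\Hb_s$ is the mean of a sample without replacement from a population with mean $\Hb_m$. Both $\|\Hb_s-\Hb_m\|^2$ and $(\tr\Hb_s-\tr\Hb_m)^2$ therefore have conditional mean at most $R/s$. By the Hoffman--Wielandt inequality, for any $K$,
\begin{equation*}
 \E\big[\|\Lambda(\M)-\Lambda(\G_s)\|^2\,;\ R \leq K\big] \leq 2K/s.
\end{equation*}
Combining this with Lemma \ref{lFourth} and \eqref{eq:wish}, we obtain, for every bounded Lipschitz function $\chi$,
\begin{equation*}
 \lim_{s \to \infty}\ \limsup_{k \to \infty}\ \big|\E\chi(\Lambda(\M))-\E\chi(\Lambda(\N_s))\big|=0.
\end{equation*}
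The first expectation depends only on $k$ and the second only on $s$. Hence both sequences converge, and their limits agree. The laws of $\Lambda(\M)$ are tight, because $\tr\Hb_m \leq \sqrt R$. This proves the first claim. The second follows from Edelman's theorem \cite{Edelman}, which states that $P[s\lambda_{\min}(\N_s) \leq t] \to 1-e^{-t/2-\sqrt t}$ for $s$ degrees of freedom.
\end{proof}

Thus the $A$-efficiency $1/\tr\M^{-1}$ of a random saturated subset has the exact order $m^{-1}$, and its $E$-efficiency $\lambda_{\min}(\M)/m$ has the exact order $m^{-2}$. Their rescaled limit laws depend neither on the model nor on the distribution of the factors. Condition \eqref{eq:shell} is not needed here.

\section{Variants and extensions}

\subsection{Models with fewer parameters}

The exponent $d-1$ in \eqref{eq:size} cannot be lowered.

\begin{example}
Let $d \geq 2$. Consider the two-level model consisting of all products of at most $d-1$ of the factors $x_2,\ldots,x_k$, together with these products multiplied by $x_1$. Then $m$ has the order $k^{d-1}$. The space $\Pc$ is the direct sum of two spaces of dimension $m/2$, supported on $x_1=1$ and on $x_1=-1$, respectively. Hence $\F$ is singular unless exactly $m/2$ of the selected points have $x_1=1$. For independent sampling, the probability of singularity therefore tends to one, and the conclusions of Theorems \ref{tLLN}--\ref{tEdge} all fail.
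\end{example}

\subsection{The pre-selection strategy}

For a large $\Fc$, it is recommended in \cite{HR} to run a greedy heuristic on a random subset whose size is a multiple of $m$. For large models, this does not change the limit $1/e$, even if the pre-selected set is much larger and is searched exhaustively.

\begin{theorem}\label{tPool}
Consider two-level factorial models satisfying \eqref{eq:size}. There is a constant $c>0$ with the following property. If $\mathcal R$ is a uniformly random $N$-element subset of $\Fc$ and $m \leq N \leq \exp(m^c)$, then
\begin{equation*}
 \max\{\phi(\Ss)/m: \Ss \subseteq \mathcal R,\ |\Ss|=m\} \to 1/e \quad \text{in probability.}
\end{equation*}
\end{theorem}

\begin{proof}
Order $\mathcal R$ at random. Any $m$ fixed positions contain an independent sample conditioned on having no repetition, and this condition has probability $1-o(1)$. The lower bound thus follows from Theorem \ref{tLLN}.

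For the upper bound, take $\alpha=0$. Bonami's inequality (\cite{ODonnell}, Theorem 9.21) states that $\|g\|_p \leq (p-1)^d\|g\|_2$ for $p \geq 2$ and for polynomials of degree at most $2d$ on the cube. By Lemma \ref{lProj}(b), every $s$-dimensional subspace satisfies $\|1+y\|_p \leq \exp(Cp^d(h/s)^{1/4})$. Successive conditioning gives
\begin{equation*}
 \big(\E(\det\M/m!)^p\big)^{1/p} \leq \exp\big(Cp^dm(h/m)^{1/4}\big).
\end{equation*}
For $p=(m/h)^{1/(8d)}$, the right-hand side is $e^{o(m)}$. Hence $P[\det\M \geq e^{\delta m}m!] \leq e^{-p\delta m/2}$ for every fixed $\delta>0$ and large $k$. Choose $c$ so that $m^c=o(p)$. The union bound over at most $N^m$ choices of positions completes the proof.
\end{proof}

In the tensor model of Example \ref{exFact} with a Hadamard order $q$, the full set $\Fc$ contains a subset of efficiency $1$. There the factor $e$ is lost with respect to the best saturated subset, and not only with respect to the approximate design.

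\subsection{Other distributions of regressors}

In the proofs of Theorems \ref{tLLN}--\ref{tEdge}, the polynomial structure enters only through Lemmas \ref{lHyp} and \ref{lTests}. The three theorems therefore hold for any sequence of distributions $\xi$ with $\E_\xi\,\f\f'=\I_m$, $m \to \infty$, that has two properties. First, polynomials of degree at most two in $\f$ satisfy $\|g\|_p \leq C_p\|g\|_2$ for all $p$. Second, the conclusion of Lemma \ref{lTests} holds with some $1 \leq h \leq m^{1-c}$. As before, Theorem \ref{tCLT} also requires \eqref{eq:shell}. No independence within a row is needed.

\section{Discussion}

In every polynomial model satisfying \eqref{eq:size}, a random saturated subset has asymptotically the same $D$-efficiency, and the same laws of the $A$- and $E$-criteria, as a set of Gaussian vectors. In two-level factorial models, the agreement extends to the fluctuations of the log-determinant. Such subsets are therefore reliable initial solutions for $D$-optimality in large models, although they are poor with respect to the other two criteria. Neither a fixed exponent in the randomized Galil--Kiefer method nor, in two-level models, pre-selection of polynomially many points improves the limiting $D$-efficiency. The gains from pre-selection reported in \cite{HR} concern moderate $m$, where the lower-order terms matter.

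Our results are limit theorems for a fixed degree and a fixed exponent. They do not cover the deterministic Galil--Kiefer method or the Kumar--Yildirim method on the full set $\Fc$, for which we have no bound on the selection density. It would be interesting to know whether these two methods exceed the efficiency $1/e$ in the full models with $d \geq 2$.

\end{document}
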